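\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\df}{\overset{\Delta}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{The fingerprinting capacity of fully loaded parallel content channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Joudeh and \v{S}kori\'c, $k$ pirates with $\tilde L$ tuners each rebroadcast $L$ fingerprinted TV channels. We study the full load $L=k\tilde L$, for arbitrary randomized binary codes and a tracer who must name one pirate with vanishing error probability. For $\tilde L=1$ and every $k$, the capacity is exactly $H(\Bin(k,1/2))/k\sim(\ln k)/(2k)$ nats per segment. Neither of the two payoffs proposed for the model has this order. For general $\tilde L$ the capacity has order $(\tilde L+\ln k)/k$. When $k$ is large and $\tilde L$ is at least a large constant times $\ln k$, we construct codes whose rate exceeds the value of the mutual information game by a factor $1+c$, where $c>0$ is a small absolute constant. In that range the game does not give the leading constant of the capacity, even if it allows arbitrary dependence between the TV channels.
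\end{abstract}

\section{Introduction}

\subsection{Fingerprinting capacity and parallel channels}

A fingerprinting code gives each user a differently marked copy of some content, so that a forgery made by $k$ colluders can be traced to one of them \cite{BS}. The bias-based codes of Tardos \cite{Tardos} attain the optimal order $1/k^2$ for the rate. Sharper results come from a game in which the tracer chooses a bias distribution, the coalition chooses an attack, and the payoff is $k^{-1}I(X_\K;Y|W)$ \cite{AT,Moulin,HM12}. Here $X_\K$ denotes the coalition's symbols, $Y$ its output, and $W$ the bias. On a single binary channel, both the value of the game and the capacity are asymptotic to $1/(2k^2)$ nats \cite{AT,HM12}.

Joudeh and \v{S}kori\'c \cite{JS} consider pirates who rebroadcast $L$ TV channels but can each receive only $\tilde L$ of them at a time. They propose two generalisations of the payoff, $J$ and $R$. For $\tilde L=1$ and $k\to\infty$ they obtain the maximin value $L^2/(2k^2)$ for $J$, under regularity assumptions. They conjecture the same asymptotics for $R$ and for the capacity, and they leave $\tilde L>1$ open.

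We ask how far a description of the capacity by such payoffs can be extended, and answer this at the largest number of TV channels the model permits, $L=k\tilde L$. The usual upper bounds are weak there. The bound $I(X_\K;Y|W)$ of Anthapadmanabhan, Barg and Dumer \cite{ABD} is $k$ times the payoff. Bounds that reveal all pirates but one to the tracer \cite{ABD,AT} are at least $\ln2$, however large $k$ is.

\subsection{Contributions and outline}

All results concern the binary alphabet, static codes and $L=k\tilde L$. Let $C$ be the capacity for catching one pirate with vanishing error. Let $G$ be the value of the mutual information game in which a user's symbols may be arbitrarily dependent across TV channels.

\begin{itemize}[leftmargin=5mm,itemsep=0mm]
\item We prove a converse for arbitrary randomized codes (Theorem~\ref{th:conv}). The proof turns a decoder that catches one pirate into a procedure that lists the pirates one after another, and accounts for the side information this procedure needs.
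\item For $\tilde L=1$ we obtain $C=G=H(\Bin(k,1/2))/k$ for every $k$ (Theorem~\ref{th:cap}). In comparison, the maximin value of $J$ is $\ln2$ and that of $R$ is at most $1/k$. For all $k$ and $\tilde L$ we determine $C$ up to an absolute constant factor.
\item For large $k$ and $\tilde L\ge c_1\ln k$ we show $C\ge(1+c)G$, with absolute constants $c,c_1>0$ (Theorem~\ref{th:gap}).
\end{itemize}

The conjectures of \cite{JS} therefore do not extend to full load. We make no claim about them for fixed $L$.

Theorem~\ref{th:gap} is incompatible with the detect-one capacity formula of \cite{Moulin} when that formula is applied to arbitrary randomized codes. For this reason we prove our converse from scratch. There is no conflict with \cite[Theorem 1]{HM12}, where capacity is defined over bias-based ensembles only.

Section~\ref{sec:model} describes the model and bounds the payoffs. Section~\ref{sec:conv} proves the converse. Section~\ref{sec:codes} introduces our codes and derives the capacity bounds, and Section~\ref{sec:gap} shows that the codes beat the game. Section~\ref{sec:disc} discusses limitations.

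\subsection{Notation}

There are $m$ users and $n$ segments. The pirates are indexed by $\K\df\{1,\dots,k\}$, and $X_{\le t}$ stands for $(X_1,\dots,X_t)$. As in \cite{JS}, a hat marks a tuple with one entry per TV channel. Information is measured in nats. We write $\psi(x)\df x\ln x$ and $h_k\df H(\Bin(k,1/2))$. The symbols $\Pi_x,\Pi'_y$ denote independent Poisson variables with means $x,y$.

Two standard facts will be used repeatedly.
\begin{enumerate}[label=(F\arabic*),itemsep=0mm]
\item If the inputs of a channel are independent, conditioning on more of them cannot decrease the information that the output carries about the others. For identically distributed inputs and a symmetric channel, $s\mapsto I(X_{\le s};Y)$ is therefore convex and vanishes at $0$. The same holds conditionally on symmetric side information, given which the inputs are independent.
\item Let $Y$ be binary, let $\mathcal F\subseteq\mathcal G$ be $\sigma$-fields, and put $p_{\mathcal F}\df\PP(Y=1|\mathcal F)$. Bounding divergence by $\chi^2$ gives
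$I(\mathcal G;Y|\mathcal F)\le\E\big[(p_{\mathcal G}-p_{\mathcal F})^2/(p_{\mathcal F}(1-p_{\mathcal F}))\big]$.
\end{enumerate}

\section{Channel Model}\label{sec:model}

\subsection{Channel law}

Using a secret random key, the tracer gives every user one bit for each segment and TV channel. Let $\hat X_j\in\{0,1\}^L$ be the bits of pirate $j$ in a segment. Every TV channel needs a pirate, and there are only $k\tilde L=L$ tuners. Hence TV channel $l$ is served by a single pirate $S^l$, and each set $D_j\df\{l:S^l=j\}$ has size $\tilde L$. The marking assumption forces the output
\begin{equation}
Y^l=X^l_{S^l}.
\end{equation}
The coalition chooses $\hat S$ before it sees the symbols of the segment. The choice may depend on earlier segments and on private randomness. In the \emph{uniform attack}, $\hat S$ is uniformly distributed, independently in each segment. This attack satisfies the symmetry assumptions of \cite{JS}. Our upper bounds use only the uniform attack, and our codes work against all attacks.

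The decoder sees the key and all outputs, and it errs unless it names a pirate. A rate $r$ is achievable if there are codes with $\liminf n^{-1}\ln m\ge r$ whose error probability, maximised over coalitions of size $k$ and over attacks, tends to $0$. Here $n\to\infty$ with $k$ and $\tilde L$ fixed. The capacity $C$ is the supremum of the achievable rates.

\subsection{Payoff functionals}

Let $W$ select a distribution $P$ on $\{0,1\}^L$, and let $\hat X_1,\dots,\hat X_k$ be i.i.d.\ with law $P$ given $W$. Define
\begin{equation}
G\df\sup_{\text{law of }W}\ \min_{\text{law of }\hat S}\ \frac1k I(\hat X_\K;\hat Y|W),
\end{equation}
where $\hat S$ is independent of $(W,\hat X_\K)$. Restricting $P$ to product distributions with i.i.d.\ biases gives the maximin value $R^*\le G$ of the payoff $R$ of \cite{JS}. The payoff $J$ replaces $\hat X_\K$ by the tallies of the symbols actually received. At full load these tallies determine $\hat Y$, so the maximin value is $J^*=\tilde L\ln2$.

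The \emph{interleaving channel} outputs one of its $s$ input bits, chosen uniformly. Let $\iota_s(w)$ be its mutual information for i.i.d.\ Bernoulli$(w)$ inputs, and let $\iota_s^*\df\max_w\iota_s(w)$. Explicitly,
\begin{equation}\label{iota}
\iota_s(w)=e_s(w)+e_s(1-w),\qquad e_s(p)\df p\,\E\,\psi\!\left(\frac{\Bin(s,p)}{sp}\right),\quad e_s(0)\df0 .
\end{equation}
Pinsker's inequality at $w=1/2$ and (F2) give
\begin{equation}\label{iotabounds}
\frac1{2s}\le\iota_s^*\le\frac1s .
\end{equation}
If $Z$ is the sum of the inputs, then $(Z,Y)$ has the law of $(Z,X_1)$. Thus $\iota_s(w)=H(\Bin(s,w))-H(\Bin(s-1,w))$. The binomial entropy is largest at $w=1/2$ \cite{SO}, so
\begin{equation}\label{telescope}
\sum_{s=1}^k\iota_s(w)=H(\Bin(k,w))\le h_k .
\end{equation}

In the rest of this section the attack is uniform, and the $\hat X_j$ are i.i.d.\ with an arbitrary law $P$ whose marginal biases are $w^1,\dots,w^L$.

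\begin{lemma}\label{lem:joint}
$I(\hat X_\K;\hat Y)\le L\iota_k^*+1+\ln L\le2\tilde L+\ln k$.
\end{lemma}
\begin{proof}
Generate the attack by a uniform bijection $\pi$ from TV channels to tuners. The outputs before $l$ are determined by $\hat X_\K$ and $\pi_{<l}$, so
\[
I(\hat X_\K;\hat Y)\le\sum_l\big[H(Y^l)-H(Y^l|\hat X_\K,\pi_{<l})\big]
=\sum_l\big[\iota_k(w^l)+I(\pi_{<l};Y^l|\hat X_\K)\big].
\]
Fix $\hat X_\K$, and let $p$ be the fraction of tuners whose owner has a $1$ on TV channel $l$. The $L-l+1$ unused tuners form a uniform sample without replacement. The corresponding fraction among them has mean $p$ and variance at most $p(1-p)/(L-l+1)$. By (F2), the last term is at most $1/(L-l+1)$. Summing gives the first inequality. The second follows from \eqref{iotabounds} and $1+\ln\tilde L\le\tilde L$.
\end{proof}

\begin{lemma}\label{lem:simple}
If $\tilde L=1$, then $I(\hat X_1;\hat Y)\le k^{-1}\sum_{l}\iota_k(w^l)$.
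\end{lemma}
\begin{proof}
Different TV channels are served by different pirates, so the law $Q$ of $\hat Y$ is the product of the marginals of $P$. Fix $\hat x$ in the support of $P$. Put $p_l\df\PP(X_1^l=x^l)$ and $\xi_l\df\mathbf 1\{Y^l=x^l\}/p_l$. Given $\hat X_1=\hat x$, the output has density $k^{-1}\sum_l\xi_l$ with respect to $Q$. Under $Q$ the $\xi_l$ are independent with mean $1$.

For a bounded variable $\Lambda\ge0$ with mean $1$,
\[
\E\psi(\Lambda)=\int_0^\infty\big(\E e^{-u\Lambda}-e^{-u}\big)\frac{du}{u^2}.
\]
This follows from $\psi(x)-x+1=\int_0^\infty(e^{-ux}-e^{-u}+(x-1)ue^{-u})u^{-2}du$, which is checked by differentiating twice in $x$. By the inequality of arithmetic and geometric means,
$\prod_l\E_Qe^{-u\xi_l/k}\le k^{-1}\sum_l(\E_Qe^{-u\xi_l/k})^k$. Hence
\[
\E_Q\,\psi\Big(\frac1k\sum_l\xi_l\Big)\le\frac1k\sum_l\E\,\psi\!\left(\frac{\Bin(k,p_l)}{kp_l}\right).
\]
Average over $\hat x$ and use \eqref{iota}.
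\end{proof}

Our converse involves a different payoff. For $1\le p\le k$ define
\begin{equation}\label{Sigma}
\Sigma_p(P)\df I(\hat X_\K;\hat Y)+\sum_{t=1}^pI(\hat X_\K;D_t\,|\,\hat Y,D_{<t},\hat X_{\le t}).
\end{equation}
The $t$-th summand is the cost of telling the tracer which TV channels pirate $t$ served, once that pirate has been caught.

\begin{lemma}\label{lem:Sigma}
$\Sigma_{\lceil k/2\rceil}(P)\le2(2\tilde L+\ln k)$. If $\tilde L=1$, then $\Sigma_k(P)\le h_k$.
\end{lemma}
\begin{proof}
Put $a_t\df I(\hat X_{>t};\hat Y|D_{\le t},\hat X_{\le t})$ and $b_t\df I(\hat X_t;\hat Y|D_{<t},\hat X_{<t})$. Expand $I(\hat X_{>t};\hat Y,D_t|D_{<t},\hat X_{\le t})$ by the chain rule in both orders. Since $\hat S$ is independent of $\hat X_\K$, this gives
\[
a_t=(a_{t-1}-b_t)+I(\hat X_\K;D_t|\hat Y,D_{<t},\hat X_{\le t}).
\]
Therefore $\Sigma_p=a_p+\sum_{t\le p}b_t$.

Given $D_{<t}$ and $\hat X_{<t}$, the outputs of the first $t-1$ pirates are known. The other $s=k-t+1$ pirates run the uniform attack at full load on the remaining TV channels. Lemma~\ref{lem:joint} and (F1) give $a_p\le2\tilde L+\ln k$ and $b_t\le(2\tilde L+\ln k)/s$. For $t\le p=\lceil k/2\rceil$ we have $s\ge p$, which proves the first claim.

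If $\tilde L=1$, the remaining TV channels form a uniform subset of size $s$. Lemma~\ref{lem:simple} then gives $b_t\le k^{-1}\sum_l\iota_s(w^l)$. Since $a_k=0$, the second claim follows from \eqref{telescope}.
\end{proof}

\section{Converse Theorem}\label{sec:conv}

Fix an achievable rate $r>0$ and let the coalition use the uniform attack. Limits in this section are taken as $n\to\infty$. The first step is a wringing argument in the spirit of Dueck \cite{Dueck}, in the form known as correlation rounding \cite{RT}.

\begin{lemma}\label{lem:wring}
There are deterministic codes with $\ln m\ge nr-o(n)$ that have the following two properties.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item If the pirates $U_1,\dots,U_k$ are independent uniform users, the error probability $\varepsilon_n$ tends to $0$.
\item If $\hat X(i)$ denotes the symbols of a uniform user in segment $i$, then $n^{-2}\sum_{i,i'}I(\hat X(i);\hat X(i'))\to0$.
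\end{enumerate}
\end{lemma}
\begin{proof}
The $U_j$ are distinct with probability $1-o(1)$, so some choice of the key gives (i). Fix $\gamma>0$. For a set $\mathcal T$ of segments, consider
\[
n^{-1}\sum_iH(\hat X(i)|\hat X(\mathcal T))\in[0,L].
\]
If $n^{-2}\sum_{i,i'}I(\hat X(i);\hat X(i')|\hat X(\mathcal T))>\gamma$, then adding a suitable $i'$ to $\mathcal T$ lowers this quantity by more than $\gamma$. So the average conditional information is at most $\gamma$ for some $\mathcal T$ with $|\mathcal T|\le L/\gamma$.

Partition the users according to their symbols on $\mathcal T$. By Markov's inequality, the cells in which the average in (ii) is at most $2\gamma$ contain at least half of the users. One such cell contains a fraction at least $\rho\df2^{-1-L^2/\gamma}$ of the users. Restricting the code to that cell multiplies the error in (i) by at most $\rho^{-k}$. Finally, let $\gamma\to0$ slowly enough that the error still vanishes and $\ln(1/\rho)=o(n)$.
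\end{proof}

We work with these codes from now on, and write $U^*$ for the accused user. Call a member $u$ of an $s$-tuple of users \emph{exposed} in that tuple if
\[
\PP(U^*=u\,|\,U_{\le s}\text{ equals the tuple})\ge1/n .
\]
By symmetry of the attack, neither the order of the tuple nor the indices it occupies in $\K$ affect this probability.

\begin{lemma}\label{lem:order}
Let $\mathcal E$ be the event that $U_t$ is exposed in $U_{\ge t}$ for every $t$. Then $\PP(\mathcal E)\ge(1-o(1))/k!$.
\end{lemma}
\begin{proof}
Call a tuple bad if it has no exposed member, and let $\beta_s$ be the probability that $U_{\le s}$ is bad. Consider the $k-s+1$ tuples $(U_{<s},U_j)$ with $j\ge s$. They are i.i.d.\ given $U_{<s}$. By Jensen's inequality, they are all bad with probability at least $\beta_s^k$.

These tuples cover the coalition. For each of them, the probability that it is bad and contains $U^*$ is at most $k/n$. Hence $\beta_s^k\le\varepsilon_n+k^2/n\to0$.

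Thus, with probability $1-o(1)$, every nonempty subtuple of $U_\K$ has an exposed member. Removing exposed members one at a time gives a reordering of $U_\K$ that lies in $\mathcal E$. All $k!$ reorderings have the same law.
\end{proof}

The \emph{view} of a set of pirates records, for every segment, the set of TV channels they jointly serve and the outputs on those TV channels. It does not record which of them serves which.

\begin{lemma}\label{lem:list}
For each $s$, one can assign to every view a list of $e^{o(n)}$ users with the following property. Given any value of $U_{\le s}$ and any member $u$ exposed in it, the list of the view of these $s$ pirates contains $u$ with probability $1-o(1)$, uniformly.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the view, and put $\mathcal A_u\df\{v:\PP(U^*=u|\mathcal V=v)\ge1/(2n)\}$. Each view lies in at most $2n$ of these sets. Put $u$ on the list of $v$ if $v$ differs from an element of $\mathcal A_u$ in at most $n^{2/3}$ segments. The lists then have size $e^{o(n)}$.

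Given $\mathcal V$, the remaining outputs, and hence $U^*$, are independent of $U_{\le s}$. If $u$ is exposed, it follows that $\PP(\mathcal V\in\mathcal A_u|U_{\le s})\ge1/(2n)$. Given $U_{\le s}$, the segments of $\mathcal V$ are independent.

The blowing-up lemma \cite{Marton} states that if a set has product measure at least $\rho$, then the points at Hamming distance more than $\sqrt{(n/2)\ln(1/\rho)}+z$ from it have measure at most $e^{-2z^2/n}$. Apply it with $\rho=1/(2n)$ and $z=n^{2/3}/2$.
\end{proof}

\begin{theorem}\label{th:conv}
For $L=k\tilde L$ and every $1\le p\le k$, we have $pC\le\max_P\Sigma_p(P)$.
\end{theorem}
\begin{proof}
Let $\mathbf Y$ and $\mathbf D_t$ collect $\hat Y$ and $D_t$ over all segments. A prime indicates conditioning on $\mathcal E$. This event depends only on $U_\K$, so conditioning on it does not change the attack. By Lemma~\ref{lem:order} and the chain rule,
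\begin{align}
p\ln m-O(1)&\le H'(U_{\le p})\le I'(U_\K;\mathbf Y,U_1,\mathbf D_1,\dots,U_p,\mathbf D_p)\nonumber\\
&=I'(U_\K;\mathbf Y)+\sum_{t\le p}I'(U_\K;\mathbf D_t|\mathbf Y,\mathbf D_{<t},U_{\le t})
+\sum_{t\le p}H'(U_t|\mathbf Y,\mathbf D_{<t},U_{<t}).\label{chain}
\end{align}
The pair $(\mathbf Y,\mathbf D_{<t})$ determines the view of pirates $t,\dots,k$. By Lemma~\ref{lem:list} and Fano's inequality for lists, the last sum is $o(n+\ln m)$.

Let $P_i$ be the law of $\hat X(i)$, and fix $\zeta\in(0,1)$. In the single-segment model with law $P_i$, take the law of $\hat Y$ and the conditional laws of $D_t$ given $(\hat Y,D_{<t},\hat X_{\le t})$. Mix each with the uniform distribution, giving the latter weight $\zeta$, and call the results $Q_{i,0},\dots,Q_{i,p}$. Define
\[
f_i(\hat x_\K)\df\E\left[\ln\frac{\PP(\hat Y|\hat x_\K)}{Q_{i,0}(\hat Y)}
+\sum_{t\le p}\ln\frac{\PP(D_t|\hat Y,D_{<t},\hat x_\K)}{Q_{i,t}(D_t|\hat Y,D_{<t},\hat x_{\le t})}\ \middle|\ \hat X_\K=\hat x_\K\right],
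\]
and evaluate $f_i$ at the coalition's symbols in segment $i$. Then
\[
0\le f_i\le(p+1)\ln(2^L/\zeta),\qquad \E f_i\le\Sigma_p(P_i)-(p+1)\ln(1-\zeta).
\]
A mutual information is at most the expected divergence from any reference law, and the segments are independent given $U_\K$. So the mutual informations in the second line of \eqref{chain} add up to at most $\sum_i\E[f_i|\mathcal E]$.

By Pinsker's inequality, $|\mathrm{Cov}(f_i,f_{i'})|=O\big(I(\hat X(i);\hat X(i'))^{1/2}\big)$. By Lemma~\ref{lem:wring}(ii), the variance of $n^{-1}\sum_if_i$ therefore tends to $0$. Since $\PP(\mathcal E)$ is bounded below, $\sum_i\E[f_i|\mathcal E]=\sum_i\E f_i+o(n)$. Divide \eqref{chain} by $n$, let $n\to\infty$, and then let $\zeta\to0$.
\end{proof}

\section{Nested codes and fingerprinting capacity}\label{sec:codes}

Our codes use superposition and rate splitting \cite{EK,GRUW}, and they decode a best subset of the messages as in \cite{MK}. In addition, the users are ranked, and each user's codebook is split according to random states of the ranks above it.

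A \emph{design} consists of a state bit $B$, a base symbol $V$ jointly distributed with $B$, further independent fair bits $F^1,\dots,F^d$ called layers, and a bit $X$ that is a function of $(V,F^1,\dots,F^d)$. It also specifies rates $r_0,\dots,r_d\ge0$ with sum $r$. The \emph{nested code} with $N$ levels and $n'$ positions is drawn as follows.
\begin{enumerate}[itemsep=0mm]
\item Each level has an i.i.d.\ sequence of states. Let $\mathbf B$ be the vector of the $N$ states at a position. For level $\theta$, the \emph{label} of the position is the vector $\beta$ of the states of levels $1,\dots,\theta-1$. Let $q(\beta)$ be its probability.
\item Each level has $\lceil e^{n'r_0}\rceil$ base words. Their symbols are drawn independently from the law of $V$ given the state of that level. For each layer $i$ and label $\beta$, every base word has its own codebook of $\lceil e^{n'r_iq(\beta)}\rceil$ words of $n'$ fair bits.
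\item Each user gets an independent uniform level. A fixed injection assigns to the user a base word of that level and one word from each of its codebooks. This accommodates $\lfloor e^{n'r}\rfloor$ users. At a position with label $\beta$, the user's bit $X$ is computed with $V$ read from the base word and $F^i$ read from the word for $(i,\beta)$.
\end{enumerate}

The broadcast begins with $N$ header segments. In segment $\theta$, users of level $\theta$ receive $1$ on every TV channel, and all other users receive $0$. The number of ones in the output reveals the number of pirates of level $\theta$. After the header we use one of two embeddings.
\begin{itemize}[leftmargin=5mm,itemsep=0mm]
\item In the \emph{repeated} embedding, each segment is one position, and the user's bit is copied to all TV channels. The tracer computes $\tilde L^{-1}\sum_lY^l=\sum_jX_j$. The associated channel is the adder channel $Y=\sum_jX_j$.
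\item In the \emph{parallel} embedding, each pair of a segment and a TV channel is one position. The associated channel is the interleaving channel.
\end{itemize}

Suppose the pirates have distinct levels, and number them in increasing order of level. Pirate $j$ has a base \emph{part} of rate $r_0$, and a part $(j,i,\beta)$ of rate $r_iq(\beta)$ for each layer and label. A set $A$ of parts is \emph{closed} if, whenever it contains a part of a pirate, it contains that pirate's base part. Let $r(A)$ be its total rate, and let $\Xi_A$ be the symbols of its words at one position. The symbols of different parts are independent given $\mathbf B$. With $Y$ the output of the associated channel, put
\begin{equation}
\Gamma(A)\df I(\Xi_A;Y|\mathbf B)-r(A).
\end{equation}
A \emph{maximiser} is a closed set that maximises $\Gamma$ among closed sets.

\begin{lemma}\label{lem:code}
Suppose that, for all $N$ and all distinct levels, every maximiser contains all parts of pirate $1$. Then $C\ge r$ for the repeated embedding, and $C\ge Lr$ for the parallel embedding.
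\end{lemma}
\begin{proof}
Fix $N$. The levels are distinct except with probability at most $k^2/N$. Condition on their values.

Under any attack, the empirical distribution of the states, the pirates' words and the outputs converges in probability to the law given by the associated channel. This is immediate for the repeated embedding. In the parallel embedding, the states and word symbols at the $L$ positions of a segment are i.i.d., and they are independent of the past and of $\hat S$. Each pirate serves exactly $L/k$ of these positions. So the empirical distribution of the segment has the required conditional mean, and the martingale law of large numbers applies.

The decoder takes an inclusion-minimal maximiser $A$. It searches for words for the parts in $A$ that are jointly typical with the states and outputs. The true words qualify with probability $1-o(1)$.

For a wrong candidate, let $A'\subsetneq A$ consist of the parts whose own index and base index are both correct. This set is closed. At most $2^{|A|}e^{n'r(A\setminus A')}$ candidates give the same $A'$. Given the states, the other words of such a candidate are independent of each other, of the true words and of the output. By the joint typicality lemma \cite{EK}, the candidate is typical with probability at most
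\[
\exp\big(-n'[I(\Xi_{A\setminus A'};Y|\Xi_{A'},\mathbf B)-\zeta]\big),
\]
where $\zeta>0$ can be made arbitrarily small. The union bound has exponent $\Gamma(A)-\Gamma(A')-\zeta$, which is positive for small $\zeta$ by minimality.

The decoder thus recovers all words of pirate $1$, and these identify the user. Let $N\to\infty$ sufficiently slowly with $n$.
\end{proof}

\begin{theorem}\label{th:cap}
Let the alphabet be binary and $L=k\tilde L$. For all $k$ and $\tilde L$,
\begin{equation}\label{order}
\frac{\max\{\tilde L,\ln k\}}{2k}\le C\le\frac{4(2\tilde L+\ln k)}{k}.
\end{equation}
If $\tilde L=1$, then for every $k$
\begin{equation}
C=G=\frac{H(\Bin(k,1/2))}{k},\qquad\text{whereas}\qquad R^*\le\frac1k,\quad J^*=\ln2 .
\end{equation}
\end{theorem}
\begin{proof}
Take $d=0$, $B$ constant, $X=V$, and $kr<I(X_\K;Y)$. By convexity (F1), the only maximiser is the set of all parts. Lemma~\ref{lem:code} then gives the usual joint decoding rates: $C\ge h_k/k$, the adder channel rate of \cite{CW}, and $C\ge\tilde L\iota_k^*$. Every atom of $\Bin(k,1/2)$ is at most $k^{-1/2}$, so $h_k\ge\frac12\ln k$. Together with \eqref{iotabounds} this proves the lower bound in \eqref{order}. Theorem~\ref{th:conv} and Lemma~\ref{lem:Sigma} give the upper bound, and also $C\le h_k/k$ when $\tilde L=1$.

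Now let $\tilde L=1$. From \eqref{Sigma} we get $kG\le\max_P\Sigma_k(P)\le h_k$. Equality holds when each user receives one fair bit on all TV channels, because the output then reveals $\sum_jX_j$.

Finally, let $P$ be a product law, and let $Q=P$ be the output law under the uniform attack. Jensen's inequality gives
\[
I(\hat X_\K;\hat Y)\le\ln\E\sum_{\hat y}\PP(\hat y|\hat X_\K)^2/Q(\hat y).
\]
Expand the square using two independent uniform permutations. A TV channel contributes a factor at most $2$ if they agree on it, and a factor $1$ otherwise. The expectation is therefore at most $\sum_{j=0}^k1/j!\le e$, which proves $R^*\le1/k$.
\end{proof}

\section{Asymptotic Theorem}\label{sec:gap}

We now construct a design for the interleaving channel whose rate exceeds $\iota_k^*/k$ by a constant factor. Limits in this section are taken as $k\to\infty$.

The idea is as follows. Each pirate is occasionally \emph{active}, which raises that pirate's bias by $\delta$ and costs information of order $\delta^2$. If the first active pirate is number $\tau k$, the tracer gives up on thin layers, of total size $\eta$, of all later pirates. This gains about $\delta\eta-\tau\eta^2$, which is of order $\delta^2/\tau$ for the best $\eta$. Every dyadic range of $\tau$ then contributes the same gain, while the cost is paid once. Nothing of pirate $1$ is given up.

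\subsection{Poisson estimates}

Let $Z\df\sum_jX_j$. For $0\le x\le k$, the binary entropy function $h$ satisfies $-kh(x/k)=\psi(x)-x\ln(ek)+O(x^2/k)$. So for side information $\mathcal F\subseteq\mathcal G$ that is independent of $Y$ given $X_\K$,
\begin{equation}\label{poisson}
kI(\mathcal G;Y|\mathcal F)=\E\psi(\E[Z|\mathcal G])-\E\psi(\E[Z|\mathcal F])+O(\E Z^2/k).
\end{equation}
We apply this to counts of pirates in at most two disjoint categories, each of probability $O(1/k)$. By Le Cam's inequality, such counts are within total variation distance $O(1/k)$ of independent Poisson variables with the same means. Their fourth moments are bounded. Replacing them by these Poisson variables therefore changes \eqref{poisson} by $o(1)$, uniformly for bounded means.

Let $\lambda/k\le1/2$ be a maximiser of $\iota_k(w)$, and put $k'\df\lfloor k/2\rfloor$. That this bias has order $1/k$ is a known feature of interleaving (cf.\ \cite{HM09,Laa}); we include a proof.

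\begin{lemma}\label{lem:bias}
There are constants $\lambda_-,\lambda_+,\kappa>0$ such that, for large $k$, we have $\lambda\in[\lambda_-,\lambda_+]$ and, with i.i.d.\ inputs of bias $\lambda/k$,
\[
I(X_{\le k'};Y)\le\frac{k'}{k}\iota_k^*-\frac\kappa k .
\]
\end{lemma}
\begin{proof}
By \eqref{poisson}, $k\iota_k(1/k)\to e^{-1}\sum_{z\ge2}\ln z/(z-1)!$. The first four terms already give more than $0.56$.

Consider any bias $y/k\le1/2$. If $y\le1$, then \eqref{poisson} and Jensen's inequality give $k\iota_k(y/k)\le y\ln(1+1/y)+O(1/k)$. If $y\ge1$, then $\E(Z-y)^4\le4y^2$. Substituting the bound $\psi(1+x)\le x+x^2/2+|x|^3/2$, valid for $x\ge-1$, into \eqref{iota} gives $k\iota_k(y/k)\le1/2+3/\sqrt y$. These two estimates confine $\lambda$ to a compact subset of $(0,\infty)$.

Put $\Lambda\df\Pi_{\lambda/2}+\Pi'_{\lambda/2}$ and $\Lambda'\df(\Pi_{\lambda/2}+\lambda/2)(\Pi'_{\lambda/2}+\lambda/2)/\lambda$. By \eqref{poisson}, up to $o(1)$ the quantity $k'\iota_k^*-kI(X_{\le k'};Y)$ equals
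\[
\tfrac12\E\psi(\Lambda)+\tfrac12\psi(\lambda)-\E\psi(\Pi_{\lambda/2}+\lambda/2)=\tfrac12\E\big[\Lambda\ln(\Lambda/\Lambda')\big].
\]
This is positive by Gibbs' inequality, since $\Lambda$ and $\Lambda'$ have equal means and are not identical. It is continuous in $\lambda$, and hence bounded away from $0$ on $[\lambda_-,\lambda_+]$.
\end{proof}

For $\mu\in[\lambda_-/2,\lambda_+]$, $x\in[0,\lambda_-/2]$ and $b\in\{0,1\}$, define
\begin{equation}
K_b(x)\df\E\psi(\Pi_\mu+b)-\E\psi\big(\Pi_{\mu-x/2}+\tfrac12\Pi'_x+b\big).
\end{equation}
For $0\le\delta\le1$ put $K_\delta\df(1-\delta)K_0+\delta K_1$.

\begin{lemma}\label{lem:K}
There are constants $a,M>0$ and $x_0\in(0,\lambda_-/2]$, independent of $\mu$, such that for $0\le\eta\le x_0$, $0\le\tau\le1/2$ and $0\le\delta\le1$,
\[
(1-\tau)K_0(\eta)-K_\delta((1-\tau)\eta)\ge\tfrac12\big(a\delta\eta-M\tau\eta^2\big).
\]
\end{lemma}
\begin{proof}
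The Poisson series show that $K_b$ is smooth in $(\mu,x)$, up to $x=0$. We have $K_b(0)=0$ and $K_b'(0)=\E\Delta(\Pi_\mu+b)$, where
\[
\Delta(z)\df\tfrac12\psi(z)+\tfrac12\psi(z+1)-\psi(z+\tfrac12)=\frac12\int_0^1\frac{\min\{u,1-u\}}{z+u}\,du .
\]
The function $\Delta$ is strictly decreasing, so $K_0'(0)>K_1'(0)$. By compactness we can choose $a,M,x_0$ so that $K_0(x)-K_1(x)\ge ax$ and $|K_0''(x)|\le M$ on $[0,x_0]$.

The error bound for linear interpolation gives $(1-\tau)K_0(\eta)-K_0((1-\tau)\eta)\ge-M\tau\eta^2/2$. Add the inequality $\delta(K_0-K_1)((1-\tau)\eta)\ge a\delta\eta/2$.
\end{proof}

\subsection{The design}

The following constants do not depend on $k$. Put
\[
d\df\Big\lceil\frac{64M}{a^2}\Big(2+\frac8{\lambda_-}\Big)\Big\rceil,\qquad
\tau_i\df2^{i-d-1},\qquad \eta_i\df\frac{a\delta}{2M\tau_i}\quad(1\le i\le d),\qquad\eta_{d+1}\df0 .
\]
Choose $\delta>0$ so small that
\begin{equation}\label{small}
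\delta\le\min\{1/2,\lambda_-/4\},\qquad\eta_1\le\min\{x_0,1/4\},\qquad2\eta_1+8\delta^2/\lambda_-\le\kappa .
\end{equation}
Then let $\nu\df\min\{1/4,\,a^2\delta^2/(64M)\}$.

For large $k$, put $\mu\df\lambda-\nu\delta$. Let $V$ take values in $\{0,1,*_1,\dots,*_d\}$, with
\[
\PP(B=1)=\frac\nu k,\qquad\PP(V=*_i|B)=\frac{\eta_i-\eta_{i+1}}k,\qquad\PP(V=1|B)=\frac{\mu-\eta_1/2}k+\delta B .
\]
Set $X=F^i$ if $V=*_i$, and $X=V$ otherwise. Then $\PP(X=1|B)=\mu/k+\delta B$, and $X$ has the optimal bias $\lambda/k$. We write $B_j$ for the state of pirate $j$, and call the pirate active if $B_j=1$.

We record two estimates. For every value $b$ of the states and every $0\le s\le k/2$,
\begin{align}
I(F_\K;Y|V_\K,B_\K=b)&\le\eta_1/k,\label{thin}\\
I(B_\K;Y|X_{\le s})&\le8\nu\delta^2/(\lambda_-k).\label{cost}
\end{align}
For \eqref{thin}, reveal which pirate the channel selects. The output is then determined by $V_\K$ unless that pirate holds a star, which happens with probability $\eta_1/k$. For \eqref{cost}, apply (F2). The numerator has mean at most $\nu\delta^2/k^2$, and $\PP(Y=1|X_{\le s})$ lies in $[\lambda/(2k),3/4]$.

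Let $\sigma_i\df k^{-1}I(F^i_\K;Y|V_\K,F^{<i}_\K,B_\K=0)$, which is positive. The rates are
\begin{equation}\label{rates}
r\df\frac{\iota_k^*}{k}+\frac{\nu\delta^2}{k^2},\qquad r_i\df(1-2\nu)\sigma_i\quad(1\le i\le d),\qquad r_0\df r-\sum_{i\ge1}r_i .
\end{equation}
By \eqref{thin}, $r-r_0\le\sum_i\sigma_i\le\eta_1/k^2$. In particular $r_0>0$. In the next three lemmas $k$ is large, while $N$ and the distinct levels are arbitrary.

\begin{lemma}\label{lem:positive}
Some closed set $A$ has $\Gamma(A)>0$.
\end{lemma}
\begin{proof}
Let $T$ be the first active pirate at a position, if there is one. Say that $t$ is in band $i$ if $\tau_i/2<t/k\le\tau_i$. The bands are disjoint. For $t<j$, the label of pirate $j$ determines whether $T=t$.

Let $A$ consist of all parts except those $(j,i',\beta)$ for which $\beta$ shows that $T=t$, with $t<j$ in a band $i\le i'$. All base parts remain, so $A$ is closed. The set of all parts has $\Gamma=\iota_k^*-I(B_\K;Y)-kr$. By the chain rule,
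\begin{equation}\label{gamma}
k\Gamma(A)=-kI(B_\K;Y)-\nu\delta^2+\sum_{i=1}^d\ \sum_{t\text{ in band }i}\PP(T=t)\,g_t ,
\end{equation}
where
\[
g_t\df k(k-t)\sum_{i'\ge i}r_{i'}-kI\big(F^{\ge i}_{>t};Y\,\big|\,V_\K,\text{ all other layer bits},\,B_\K,\,T=t\big).
\]

Write $\tau=t/k$ and $x=(1-\tau)\eta_i$. Suppose first that $t$ is the only active pirate. The conditional mean of $Z$ is the number of known ones plus half the number of stars whose bit is unknown. Among the inactive pirates, these two counts are asymptotically $\Pi_{\mu-x/2}$ and $\Pi'_x$. Pirate $t$ adds an independent known bit with mean $\delta+O(1/k)$. By \eqref{poisson}, $k$ times the information is $K_\delta(x)+o(1)$. Given $T=t$, a second pirate is active with probability at most $\nu$, and by \eqref{thin} this case contributes at most $\nu$.

The same computation, with no active pirate and with layers $\ge i$ unknown for all pirates, gives $k^2\sum_{i'\ge i}\sigma_{i'}=K_0(\eta_i)+o(1)$. The left side is at most $1$. By Lemma~\ref{lem:K} and the choice of $\eta_i$ and $\nu$,
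\[
g_t\ge(1-\tau)K_0(\eta_i)-K_\delta(x)-3\nu-o(1)\ge\frac{a^2\delta^2}{8M\tau_i}-4\nu\ge\frac{a^2\delta^2}{16M\tau_i}.
\]

Since $\PP(T=t)\ge3\nu/(4k)$, band $i$ has probability at least $\nu\tau_i/4$ for large $k$. The double sum in \eqref{gamma} is therefore at least
\[
\frac{da^2\nu\delta^2}{64M}\ge\Big(2+\frac8{\lambda_-}\Big)\nu\delta^2 .
\]
Using \eqref{cost} with $s=0$, we obtain $k\Gamma(A)\ge\nu\delta^2$.
\end{proof}

\begin{lemma}\label{lem:base}
Every maximiser contains all $k$ base parts.
\end{lemma}
\begin{proof}
The functions $\phi(s)\df I(X_{\le s};Y|B_\K)$ and $\phi_V(s)\df I(V_{\le s};Y|B_\K)$ are convex by (F1). By (F1) and \eqref{thin}, $0\le\phi-\phi_V\le\eta_1/k$. Lemma~\ref{lem:bias}, \eqref{cost} and \eqref{small} give
\begin{equation}\label{half}
\phi(k')\le I(X_{\le k'};Y)+I(B_\K;Y|X_{\le k'})\le k'r-2\eta_1/k\le k'r_0-\eta_1/k .
\end{equation}

Let a maximiser $A$ contain $s$ base parts. Because $A$ is closed, Lemma~\ref{lem:positive} gives $0<\Gamma(A)\le\phi(s)-sr_0$. Convexity and \eqref{half} force $s>k'$. If $s<k$, then by (F1) adding one more base part increases the information by at least
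\[
\phi_V(s+1)-\phi_V(s)\ge\frac{\phi_V(s)-\phi_V(k')}{s-k'}>\frac{(sr_0-\eta_1/k)-(k'r_0-\eta_1/k)}{s-k'}=r_0 .
\]
This increases $\Gamma$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:top}
Every maximiser contains all parts of pirate $1$.
\end{lemma}
\begin{proof}
Call $(j,i,\beta)$ \emph{quiet} if $\beta$ shows that pirates $1,\dots,j-1$ are inactive. All layer parts of pirate $1$ are quiet. By Lemma~\ref{lem:base}, it suffices to show that a maximiser $A$ contains all quiet parts.

Suppose it does not. Let $i$ be the first layer with a missing quiet part, and let $E$ be the set of missing quiet parts in that layer. Consider a value of $\mathbf B$ at which no pirate is active. All layer parts in use there are quiet. Let $\mathcal S$ be the set of pirates using a part in $E$. Then $\Xi_A$ includes $V_\K$, $F_\K^{<i}$ and $F^i_{\K\setminus\mathcal S}$. By (F1), the conditional information about $\Xi_E$ at this value of $\mathbf B$ is at least $|\mathcal S|\sigma_i$.

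For a quiet part $(j,i,\beta)$, the probability that it is in use and no pirate is active is $q(\beta)(1-\nu/k)^{k-j+1}\ge(1-\nu)q(\beta)$. Therefore
\[
I(\Xi_E;Y|\Xi_A,\mathbf B)\ge(1-\nu)\sigma_i\sum_{(j,i,\beta)\in E}q(\beta)>r(E).
\]
The set $A\cup E$ is closed and has larger $\Gamma$, a contradiction.
\end{proof}

\begin{theorem}\label{th:gap}
There are absolute constants $c,c_1,k_0>0$ such that, for the binary alphabet with $L=k\tilde L$, $k\ge k_0$ and $\tilde L\ge c_1\ln k$,
\begin{equation}
C\ge(1+c)\,G\ge(1+c)\,R^* .
\end{equation}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:code} and~\ref{lem:top}, together with \eqref{rates} and \eqref{iotabounds}, give
\[
C\ge Lr\ge(1+\nu\delta^2)\,\tilde L\iota_k^* .
\]
Lemma~\ref{lem:joint} and \eqref{iotabounds} give
\[
G\le\tilde L\iota_k^*\left(1+\frac{2(1+\ln k+\ln\tilde L)}{\tilde L}\right).
\]
If $c_1$ is large enough, the bracket is at most $1+\nu\delta^2/3$. We may then take $c=\nu\delta^2/3$.
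\end{proof}

\section{Discussion}\label{sec:disc}

At full load with one tuner per pirate, the mutual information game gives the exact capacity, provided the tracer may correlate the TV channels. The payoffs $R$ and $J$ of \cite{JS} miss it by unbounded factors, in opposite directions. For large coalitions with $\tilde L\ge c_1\ln k$, the game still gives the order of the capacity, but it underestimates the leading constant. This differs from the single channel under the marking assumption, where the two agree asymptotically.

The gain in Theorem~\ref{th:gap} is of theoretical rather than practical interest. The constant $c$ produced by the proof is very small, and the decoder uses exhaustive search. The error probability tends to zero slowly, because two pirates may share a level. The header reveals that event, so the tracer can abstain instead of risking a false accusation.

The construction relies on the fact that at full load every attack has the statistics of interleaving. We do not know whether a gain survives when a constant fraction of the tuners is spare. The exact capacity for $\tilde L\ge2$ also remains open, as does the smallest $\tilde L$ for which $C>G$ can occur.

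\end{document}
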